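# Combining Observational and Randomized Data without Learning the Bias Function: Minimax Rates for Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized decisions require estimates of heterogeneous treatment effects. Randomized trials are usually too small to supply them, and observational studies are confounded. Existing remedies use the trial to learn the confounding bias, so their gains in rate depend on the bias function being simple or small. We show that the trial need not learn this function. Hidden confounding removes variance from within the treatment groups, and the missing variance measures the size of the bias. What remains for the trial is the outcome variance and the direction of confounding. We give a two-step procedure with a finite sample bound that places no complexity restriction on the propensity score or the size of the bias. For constant variance and one direction of confounding, the trial contributes an error of order $\log n/n$, however complex the treatment effect is. If the direction is known, the procedure also recovers effects for patients whom the trial excluded. Matching lower bounds determine when combining the two sources improves the rate. They also show that these gains cannot be obtained from the observational regression functions and propensity score, even when these are known exactly.

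## 1 Introduction

Choosing a treatment for a patient requires the conditional average treatment effect (CATE). A randomized controlled trial (RCT) identifies it, but has few participants, who may not represent the population. An observational study (OS) is large and representative, but its treatments may depend on unrecorded variables.

Hatt et al. (2022) ask how and when the two should be combined. They fit a model to $N$ observational records and learn its bias from $n$ randomized records. Up to overlap factors, their bound has the form

$$
\frac{\text{complexity of the outcome model}}{\sqrt N}+\frac{\text{complexity of the bias function}}{\sqrt n}.
$$

The second numerator is the obstacle. The bias reflects how physicians and patients choose treatments, and it may be more irregular than the treatment effect. Learning it is then no easier than learning the CATE from the trial alone.

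In this paper, we remove that term. The trial pays instead for the variance of the outcome and for the *sign* of the bias. Suppose that there is no selection on gains, the potential outcome means are $\beta$-smooth in $d$ dimensions, and the variance is $\gamma$-smooth. Suppose also that the bias keeps its sign on each of $K$ cells. We prove that the minimax squared error has order

$$
\min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ \ N^{-\frac{2\beta}{4\beta+d}}+n^{-\frac{\gamma}{\gamma+d}}+\frac Kn\Big\}.
$$

Neither the bias nor the propensity score needs to be continuous.

Our **contributions** are the following.

1. We construct a two-step procedure and prove a finite sample bound for general function classes. The bound allows for misspecification and extends to selection on gains through a hidden factor.
2. We show that, for constant variance and a known direction of confounding, a trial on a subpopulation determines the CATE on the whole population. If confounding is uniformly strong, the rate is that of a trial with $N$ participants, plus $1/n$.
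3. We prove matching lower bounds and obtain necessary and sufficient conditions for a gain in rate. The only gap is an additive $\log n/n$ when the variance is constant and the populations overlap.

| Question | Answer | Details in |
|---|---|---|
| What must the trial learn? | The variance and the sign of the bias | Theorem 1 |
| Must it cover the population? | Not for constant variance and known sign | Theorems 3, 5 |
| When does combining improve the rate? | Large OS, simple variance, few sign changes | Theorem 4, Corollary 8 |
| Do observational means suffice? | No | Proposition 7 |

*Table 1: Overview of the results.*

## 2 Related Work

We discuss (i) data fusion, (ii) identification without instruments, and (iii) estimation by testing.

**(i) Combining observational and randomized data.** Kallus et al. (2018) correct an observational estimate by a linear function fitted in the trial. Yang et al. (2025) use a parametric confounding function. Hatt et al. (2022) let the correction depend on a learned representation. Gao et al. (2026) obtain faster nonparametric rates when the bias is smoother than the outcome functions. Other methods average a biased and an unbiased estimate (Cheng and Cai, 2021; Rosenman et al., 2023). For a scalar effect, Chen et al. (2021) give minimax rates in terms of the size of the bias.

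*Difference to our work:* We need the bias to be neither small nor simple. We restrict second moments and the direction of confounding, so the two sets of assumptions are not nested.

**(ii) Identification without instruments.** That selection changes variances is classical (Pearson, 1903; Heckman, 1979). Klein and Vella (2010) and Lewbel (2012, 2018) use second moments to identify a constant coefficient of an endogenous regressor. Pan et al. (2024) identify marginal treatment effects with linear outcome regressions. Cai et al. (2025) characterize identification for given classes of outcome laws and assignment rules. Their results cover Gaussian outcomes when treatment probabilities, given the potential outcome, stay away from zero and one. A known direction of confounding is the monotone treatment selection assumption of Manski and Pepper (2000), which by itself yields only bounds.

*Difference to our work:* We estimate a nonparametric CATE under a nonparametric assignment rule, and we determine the optimal error as a function of both sample sizes.

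**(iii) Estimation by testing.** Comparing the elements of a net in pairs is due to Le Cam (1973) and Birgé (2006). The fourth-power information loss in our lower bounds is familiar from finite mixtures (Chen, 1995).

*Difference to our work:* We construct a pairwise statistic that remains valid under confounding of unknown size and uses no nuisance estimates.

## 3 Preliminaries

### 3.1 Problem Setup

Let $X$ be the covariates, $T\in\{0,1\}$ the treatment, and $Y=Y(T)$ the outcome. The functions $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ are the same in both studies. The CATE is $\tau=\mu_1-\mu_0$.

We observe two independent i.i.d. samples of $(X,T,Y)$.

- The **OS** has size $N\ge2$ and covariate law $p^{\rm Conf}$. Treatment may depend on the potential outcomes.
- The **RCT** has size $n\ge2$ and covariate law $p^{\rm Unc}$. Treatment is an independent fair coin flip.

The loss is the precision in estimating heterogeneous effects,

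$$
\operatorname{PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,dp^{\rm Conf}.
$$

### 3.2 Assumptions

Write $U=Y-\mu_T(X)$, and let $e(x)=\mathbb P(T=1\mid X=x)$ in the OS. The following holds throughout.

**Assumption 1.** There are $\kappa\in(0,1/2]$ and $B\ge1$ such that:

1. $\kappa\le e\le1-\kappa$.
2. $\mu=(\mu_0,\mu_1)$ belongs to a known class $\mathcal F$ of pairs of functions bounded by $B$.
3. $\mathbb E[\exp(U^2/B^2)\mid X]\le2$ in both studies.

Part 1 conditions on $X$ only. Treatment may be a deterministic function of $X$ and hidden variables.

### 3.3 Notation

Unless stated otherwise, expectations refer to the OS, $P_N$ is its sample mean, and $\|\cdot\|$ is the $L^2(p^{\rm Conf})$ norm. The Euclidean norm is $|\cdot|$. We put

$$
D=\Big\|\frac{dp^{\rm Conf}}{dp^{\rm Unc}}\Big\|_\infty,\qquad D'=\Big\|\frac{dp^{\rm Unc}}{dp^{\rm Conf}}\Big\|_\infty,\qquad \rho_\alpha(y)=\min\Big\{y,\frac{y^2}{\alpha^2}\Big\}.
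$$

Inside a minimum, division by $\alpha=0$ gives $+\infty$, so $\rho_0(y)=y$.

For $\varepsilon\in(0,1]$, let $\mathcal F_\varepsilon\subset\mathcal F$ be a finite $\varepsilon$-net in the supremum norm, and let $H_\varepsilon=\log|\mathcal F_\varepsilon|$. Constants $C$ depend only on $\kappa$ and $B$. In Section 6 and its proofs, they may also depend on $\beta,\gamma,d$. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

## 4 Combining Observational and Randomized Data through the Outcome Variance

### 4.1 Relating the Bias to a Variance Deficit

Define three functions of $X$:

$$
\begin{aligned}
g&=\mathbb E[U\mid X]=\operatorname{Cov}(T,Y(1)-Y(0)\mid X),\\
a&=\mathbb E[UT\mid X]=\operatorname{Cov}(T,Y(1)\mid X),\\
V&=\mathbb E[U^2\mid X].
\end{aligned}
$$

Here $g$ measures selection on gains and $a$ measures confounding. In the additive model $Y(t)=\mu_t(X)+U$, we have $g=0$ and $V=\operatorname{Var}(Y(t)\mid X)$ under *every* assignment rule.

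Let $m_t=\mathbb E[Y\mid X,T=t]$ be the observational regression functions. Let $b=m_1-m_0-\tau$ be the bias and $w=\mathbb E[(Y-m_T)^2\mid X]$ the variance within treatment groups. If $g=0$, then $m_1-\mu_1=a/e$ and $m_0-\mu_0=-a/(1-e)$. The law of total variance gives

$$
b=\frac{a}{e(1-e)},\qquad V=w+e(1-e)b^2. \tag{1}
$$

Thus $V$, the sign of $a$, and the observational law determine the CATE.

Identity (1) does not yet give an estimator. The functions $e,m_t,w$ inherit the irregularity of the assignment rule, and Assumption 1 does not allow us to estimate them. Our procedure avoids them.

### 4.2 Two-Step Procedure

A *calibration* is a triple $\theta=(v,s,\alpha)$. It consists of a proposed variance $v(x,t)\in[0,B^2]$, a proposed sign $s(x)\in\{-1,1\}$ of $a$, and a proposed lower bound $\alpha\in[0,1]$ on $|a|$. One may always take $\alpha=0$. Fix a finite set $\Theta$ of calibrations.

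For $\nu,\nu'\in\mathcal F_\varepsilon$, suppress the argument $X$ and write

$$
\Delta=\nu-\nu',\qquad c=\Delta_1-\Delta_0,\qquad r=Y-\nu_T,\qquad r'=Y-\nu'_T,
$$

$$
\chi=\begin{cases}c/\max\{|c|,\alpha\},&|c|>8\varepsilon,\\0,&\text{otherwise.}\end{cases}
$$

The evidence for $\nu$ against $\nu'$ is

$$
\Psi^\theta_{\nu,\nu'}=(\Delta_0+|\chi|cT)(r+r')+6s\chi\,(rr'-v). \tag{2}
$$

It changes sign when $\nu$ and $\nu'$ are exchanged.

To see why it works, take $\nu=\mu$, $g=0$, $\varepsilon=\alpha=0$, and the correct $v$ and $s$. The first term is the least squares comparison $r'^2-r^2$. Its conditional mean is $\mathbb E[\Delta_T^2\mid X]+2ac$, and the confounding term $2ac$ can mislead us. The second term has conditional mean $6|ac|$. It outweighs the confounding term at every $x$, whatever the size of $a(x)$.

**Step 1.** For each $\theta\in\Theta$, use the OS to compute

$$
\hat\nu^\theta\in\arg\min_{\nu'\in\mathcal F_\varepsilon}\ \max_{\nu\in\mathcal F_\varepsilon}P_N\Psi^\theta_{\nu,\nu'},\qquad \hat\tau^\theta=\hat\nu^\theta_1-\hat\nu^\theta_0.
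$$

**Step 2.** Use the RCT to select $\hat\tau=\hat\tau^{\hat\theta}$, where

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^n\big(2(2T_i-1)Y_i-\hat\tau^\theta(X_i)\big)^2.
$$

As in Hatt et al. (2022), only fitted functions pass between the two steps.

## 5 Finite Sample Learning Bounds

### 5.1 Main Result

Let $z=\mathbb E[U^2-v(X,T)\mid X]$. The misspecification of a calibration is

$$
M(\theta)=\mathbb E\big[\rho_\alpha(|z|)+(\alpha-sa)_+^2+g^2\big].
$$

It vanishes when the variance is correct, $sa\ge\alpha$, and there is no selection on gains. For $\ell\ge1$, put $\zeta=\sqrt{(H_\varepsilon+\ell)/N}$.

**Theorem 1 (Finite sample learning bound).** *Suppose $D,D'<\infty$. With probability at least $1-e^{-\ell}$,*

$$
\operatorname{PEHE}(\hat\tau)\le CDD'\min_{\theta\in\Theta}\big\{\varepsilon^2+\rho_\alpha(\zeta)+M(\theta)\big\}+CD\,\frac{\log|\Theta|+\ell}{n}.
$$

*Proof.* See Appendix B.2.

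Three factors govern the bound.

**(i) The complexity of the outcome model.** The entropy $H_\varepsilon$ is divided by $N$ only. No class is assumed to contain $b$, $e$, or $m_t$.

**(ii) The complexity of the variance and the sign.** These are all that the trial pays for. If $g=0$, $V$ is constant, and $a$ has one unknown sign, then $2(n+1)$ calibrations suffice. For a class of neural networks with $P$ parameters and $H_\varepsilon=\tilde O(P)$, the error at fixed $D,D'$ is $\tilde O(\sqrt{P/N}+1/n)$, where $\tilde O$ hides logarithms.

**(iii) The strength of confounding.** If $|a|\ge\alpha>0$, the term $\sqrt{H_\varepsilon/N}$ can be replaced by $H_\varepsilon/(\alpha^2N)$. The trial can select $\alpha$ along with $v$ and $s$.

The hidden confounder may also modify the treatment effect.

**Corollary 2 (Selection on gains).** *Suppose $D,D'<\infty$ and, in the OS,*

$$
Y(t)=\mu_t(X)+\lambda_tW+\xi_t.
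$$

*Assume $\mathbb E[W\mid X]=0$, $\mathbb E[W^2\mid X]=1$, $\mathbb E[\xi_t\mid X,T,W]=0$, and $\mathbb E[\xi_t^2\mid X,T,W]=\sigma_t^2$. The constants $\lambda_t,\sigma_t$ are unknown, with $1/B\le|\lambda_t|\le B$ and $0\le\sigma_t\le B$. If $\operatorname{Cov}(W,T\mid X)$ does not change sign, there is an estimator that satisfies, with probability at least $1-e^{-\ell}$,*

$$
\operatorname{PEHE}(\hat\tau)\le CDD'(\varepsilon^2+\zeta)+CD\,\frac{\log(1/\varepsilon)+\ell}{n}.
$$

*Proof.* See Appendix B.3.

### 5.2 Learning without Population Overlap

Trials often exclude whole groups of patients, so that $D=\infty$. A constant variance can nevertheless be measured on any subpopulation.

Fix $s$ and $\alpha$. Run Step 1 for the constants $v\in\{0,B^2/n,\dots,B^2\}$, and call the results $\hat\nu^v$. In place of Step 2, compute on the RCT

$$
\tilde v=\min_v\frac1n\sum_{i=1}^n\big(Y_i-\hat\nu^v_{T_i}(X_i)\big)^2.
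$$

Let $\hat v$ be the grid point nearest to $\tilde v$, and return $\hat\tau=\hat\nu^{\hat v}_1-\hat\nu^{\hat v}_0$.

**Theorem 3 (Bound without population overlap).** *Suppose $D'<\infty$, $g=0$, and $sa\ge\alpha$. Suppose $\mathbb E[U^2\mid X]$ equals the same unknown constant $v^*$ in both studies. With probability at least $1-e^{-\ell}$,*

$$
\operatorname{PEHE}(\hat\tau)\le CD'\Big\{\varepsilon^2+\rho_\alpha(\zeta)+\rho_\alpha\big(\sqrt{\ell/n}\big)\Big\}.
$$

*Proof.* See Appendix B.4.

The CATE among excluded patients may be unrelated to the CATE among participants.

## 6 Minimax Rates and Comparison with Baseline Alternatives

### 6.1 Minimax Rates

Let $\mathcal H^\beta$ be the unit Hölder ball of order $\beta>0$ on $[0,1]^d$. In this section, $p^{\rm Conf}$ is uniform, $\mu_0,\mu_1\in\mathcal H^\beta$, $g=0$, $\kappa=1/4$, and $B=4$. For a model $\mathcal P$, write

$$
R(\mathcal P)=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\operatorname{PEHE}(\hat\tau),\qquad r_n=n^{-2\beta/(2\beta+d)},
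$$

where the expectation is over both samples.

Divide the unit cube into $K=k^d$ equal cubes, where $k\in\{1,2,4,\dots\}$. In the model $\mathcal P(\beta,\gamma,K)$, the law $p^{\rm Unc}$ is uniform, $V-1\in\mathcal H^\gamma$, and $a$ does not change sign within any of these cubes. The value $\gamma=\infty$ means that $V$ is a constant in $[0,2]$.

**Theorem 4 (Minimax rate).** *For $0<\gamma<\infty$, uniformly in $n,N,K$,*

$$
R(\mathcal P(\beta,\gamma,K))\asymp\min\Big\{r_n,\ N^{-\frac{2\beta}{4\beta+d}}+n^{-\frac\gamma{\gamma+d}}+\frac Kn\Big\}.
$$

*For $\gamma=\infty$, replace $n^{-\gamma/(\gamma+d)}$ by $1/n$ in the lower bound and by $\log n/n$ in the upper bound.*

*Proof.* See Appendix C.2.

In the model $\mathcal Q(\beta,\alpha)$, the trial excludes half of the population: $p^{\rm Unc}$ is uniform on $\{x_1\le1/2\}$. Moreover, $a\ge\alpha$, and $\mathbb E[U^2\mid X]$ is the same unknown constant in both studies.

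**Theorem 5 (Minimax rate without population overlap).** *Uniformly in $n$, $N$, and $\alpha\in[0,1/8]$,*

$$
R(\mathcal Q(\beta,\alpha))\asymp\min\Big\{N^{-\frac{2\beta}{4\beta+d}},(\alpha^2N)^{-\frac{2\beta}{2\beta+d}}\Big\}+\min\Big\{\frac1{\sqrt n},\frac1{\alpha^2n}\Big\}.
$$

*Proof.* See Appendix C.3.

The hard instances are therefore those in which confounding is weak for some patients. For fixed $\alpha>0$, the rate is $r_N+1/n$, so a confounded record is worth a constant fraction of a randomized one.

One might hope that knowing the shape of the noise law removes the cost of the signs. Let $\mathcal G(\beta,K)\subset\mathcal P(\beta,\infty,K)$ be the submodel in which, in both studies, $Y(t)=\mu_t(X)+U$ with $U\sim\mathcal N(0,v^*)$ independent of $X$ and $v^*\in[1/2,2]$.

**Theorem 6 (Gaussian noise).** *We have*

$$
R(\mathcal G(\beta,K))\gtrsim\min\Big\{r_n,\ N^{-\frac{2\beta}{4\beta+d}}+\frac Kn,\ \frac1{\log N}\Big\}.
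$$

*The reverse inequality holds with $K+\log n$ in place of $K$. The rate $1/\log N$ is attained without the trial.*

*Proof.* See Appendix C.4.

Thus Gaussianity improves on Theorem 4 by more than the logarithmic gap only if $N$ is exponential in a power of $n$.

### 6.2 Estimators Based on Observational Means

Offset and averaging methods use the OS to estimate regression functions and propensity scores. We grant such methods exact knowledge of these objects. Call an estimator *mean-based* if it is a function of the RCT sample and $(p^{\rm Conf},e,m_0,m_1)$.

**Proposition 7 (Mean-based estimators).** *Every mean-based estimator has worst-case risk $\gtrsim r_n$ on $\mathcal P(\beta,\infty,1)$, and $\gtrsim1$ on $\mathcal Q(\beta,\alpha)$ for $\alpha\le1/8$.*

*Proof.* See Appendix C.5.

| Estimator | Overlap, $\mathcal P(\beta,\infty,1)$ | No overlap, $\alpha=0$ | No overlap, fixed $\alpha>0$ |
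|---|---|---|---|
| Trial only or mean-based | $r_n$ | Inconsistent | Inconsistent |
| Ours | $N^{-\frac{2\beta}{4\beta+d}}+\frac{\log n}n$ | $N^{-\frac{2\beta}{4\beta+d}}+\frac1{\sqrt n}$ | $r_N+\frac1n$ |

*Table 2: Worst-case errors for constant variance and one direction of confounding.*

### 6.3 Improvement Conditions and Sample Complexity

**Corollary 8 (Improvement conditions).** *Let $n\to\infty$, with $N$ and $K$ depending on $n$. Then $R(\mathcal P(\beta,\gamma,K))=o(r_n)$ if and only if*

$$
\frac{N}{n^{(4\beta+d)/(2\beta+d)}}\to\infty,\qquad \gamma>2\beta,\qquad \frac{K}{n^{d/(2\beta+d)}}\to0.
$$

*Proof.* Compare each summand in Theorem 4 with $r_n$. ∎

The first condition always holds for $N\ge n^2$, and its exponent tends to one as $d$ grows.

For a target error $\eta$, a trial alone needs of order $\eta^{-1-d/(2\beta)}$ participants. With constant variance and one direction of confounding, $O(\eta^{-1}\log(1/\eta))$ participants and $O(\eta^{-2-d/(2\beta)})$ observational records suffice. The dimension no longer enters the exponent of the trial size.

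## 7 Discussion

Confounded data can replace most of a trial even when the bias function is too irregular to learn. The required information lies in the second moments of the outcome. Our lower bounds show that the remaining costs, for the variance and for the sign, cannot be avoided.

The approach has limits. It needs a variance that is simpler than the mean, which will generally fail for binary outcomes. Theorem 3 needs the direction of confounding among excluded patients, and the trial does not observe them. Step 1 searches a net, and we do not claim computational efficiency. Finally, we leave open whether the term $\log n/n$ in Theorems 4 and 6 can be reduced to $1/n$.

## Appendix A. Standard Tools

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|Z|^j\le j!\,C^j\sigma^2$ for all integers $j\ge2$. With probability at least $1-2e^{-\ell}$, the mean of $m$ independent copies is within $C'(\sigma\sqrt{\ell/m}+\ell/m)$ of $\mathbb EZ$, where $C'$ depends only on $C$.

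**Entropy** (Kolmogorov and Tikhomirov, 1959). The ball $\mathcal H^\beta$ has a supremum-norm $\varepsilon$-net of log-size at most $C\varepsilon^{-d/\beta}$.

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi_j$ be its copies, of the same height, on the $J^d$ cubes of side $1/J$. Put

$$
u_\omega=A\sum_j\omega_j\psi_j,
$$

where the sum covers at least half of the cubes and $\omega$ ranges over all $\{0,1\}$-vectors or all $\{-1,1\}$-vectors. Consider hypotheses with CATE $-2u_\omega$. If the data laws have total variation distance at most $1/2$ whenever the indices differ in one coordinate, the minimax risk is $\gtrsim A^2$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices.

Below, $c_0$ denotes a sufficiently small positive constant. We have $u_\omega\in\mathcal H^\beta$ whenever $A\le c_0J^{-\beta}$.

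**Lemma 9 (Selection).** *Let $Z=f^*(S)+\xi$, with $\mathbb E[\xi\mid S]=0$ and $\mathbb E[e^{\xi^2/C}\mid S]\le C$. Let $f^*,f_1,\dots,f_m$ be fixed functions bounded by $C$. Let $\hat L$ be the empirical squared loss on $n$ independent copies of $(S,Z)$, and let $d_j=\mathbb E(f_j(S)-f^*(S))^2$. With probability at least $1-e^{-\ell}$, for all $j$,*

$$
|\hat L(f_j)-\hat L(f^*)-d_j|\le\frac{d_j}2+C'\frac{\log m+\ell}{n}.
$$

*Proof.* The loss difference is $(f_j-f^*)^2-2\xi(f_j-f^*)$. It has mean $d_j$ and satisfies Bernstein's condition with $\sigma^2=d_j$. Apply a union bound and the arithmetic-geometric mean inequality. ∎

Since $\ell\ge1$, a union bound over a fixed number of events only changes constants.

## Appendix B. Proofs for Section 5

### B.1 Analysis of Step 1

**Lemma 10.** *Suppose $\|\nu_t-\mu_t\|_\infty\le\varepsilon$ for $t=0,1$. For every $\nu'$,*

$$
\mathbb E[\Psi^\theta_{\nu,\nu'}\mid X]\ge\frac\kappa4|\Delta|^2-C\big\{\varepsilon^2+\rho_\alpha(|z|)+(\alpha-sa)_+^2+g^2\big\}.
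$$

*Proof.* Put $\eta=\mu-\nu$ and $\Gamma=\Delta_0+|\chi|cT$. Then

$$
r+r'=2U+2\eta_T+\Delta_T,\qquad rr'=U^2+U(2\eta_T+\Delta_T)+\eta_T(\eta_T+\Delta_T).
$$

For any pair $f=(f_0,f_1)$ of functions of $X$, we have $\mathbb E[Uf_T\mid X]=gf_0+a(f_1-f_0)$. Hence

$$
\mathbb E[\Psi\mid X]=\mathbb E[\Gamma\Delta_T\mid X]+(sa)Q+6s\chi z+E,
$$

where

$$
\begin{aligned}
Q&=2s|\chi|c+6\chi(c+2\eta_1-2\eta_0),\\
E&=g\{2\Delta_0+6s\chi(2\eta_0+\Delta_0)\}+\mathbb E[2\Gamma\eta_T+6s\chi\eta_T(\eta_T+\Delta_T)\mid X].
\end{aligned}
$$

*First term.* Since $\Gamma=\Delta_T-(1-|\chi|)cT$ and $\mathbb E[\Delta_T^2\mid X]\ge\kappa|\Delta|^2$,

$$
\mathbb E[\Gamma\Delta_T\mid X]\ge\frac\kappa2|\Delta|^2-\frac12(1-|\chi|)^2c^2.
$$

*Second term.* If $\chi\ne0$, then $|2\eta_1-2\eta_0|\le4\varepsilon<|c|/2$. Thus $|\chi c|\le Q\le11|\chi c|$ in all cases, and

$$
(sa)Q\ge\alpha|\chi c|-11(\alpha-sa)_+|c|.
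$$

Moreover,

$$
\alpha|\chi c|-\tfrac12(1-|\chi|)^2c^2\ge-32\varepsilon^2.
$$

This is clear if $|c|\le8\varepsilon$. If $8\varepsilon<|c|<\alpha$, then $\alpha|\chi c|=c^2$. In the remaining case, $|\chi|=1$.

*Remainder.* Since $\Gamma$ lies between $\Delta_0$ and $\Delta_1$,

$$
|E|\le|g|(8|\Delta|+12\varepsilon)+8\varepsilon|\Delta|+6\varepsilon^2.
$$

Finally, $|c|\le\sqrt2|\Delta|$ and $|\chi|\le\sqrt2\min\{1,|\Delta|/\alpha\}$. For $x,y\ge0$ and $L\ge1$,

$$
y\min\{1,x/\alpha\}\le x^2/L+L\rho_\alpha(y), \tag{3}
$$

because the left side is at most $y$ and at most $x^2/L+Ly^2/\alpha^2$. Apply (3) to $|\chi z|$ and Young's inequality to the other products, spending at most $\kappa|\Delta|^2/4$ in total. ∎

**Lemma 11.** *For a fixed $\theta$, with probability at least $1-e^{-\ell}$,*

$$
\|\hat\nu^\theta-\mu\|^2\le C\mathcal E,\qquad \mathcal E=\varepsilon^2+\rho_\alpha(\zeta)+M(\theta).
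$$

*For fixed $s$ and $\alpha$, this holds simultaneously for all constants $v\in[0,B^2]$.*

*Proof.* The claim is trivial if $\zeta>1$. Assume $\zeta\le1$, so that $\zeta^2\le\rho_\alpha(\zeta)$. Fix $\nu^*\in\mathcal F_\varepsilon$ within $\varepsilon$ of $\mu$.

For $\Delta=\nu^*-\nu'$, definition (2) gives

$$
|\Psi_{\nu^*,\nu'}|\le C\min\{1,|\Delta|/\alpha\}(1+U^2).
$$

By Assumption 1, Bernstein's condition holds with $\sigma=\min\{1,\|\Delta\|/\alpha\}$. A union bound and (3) show that, with probability at least $1-e^{-\ell}$, every $\nu'\in\mathcal F_\varepsilon$ satisfies

$$
|(P_N-\mathbb E)\Psi_{\nu^*,\nu'}|\le C(\sigma\zeta+\zeta^2)\le\frac\kappa8\|\Delta\|^2+C\rho_\alpha(\zeta). \tag{4}
$$

Together with Lemma 10, this yields

$$
P_N\Psi_{\nu^*,\nu'}\ge\frac\kappa8\|\nu^*-\nu'\|^2-C\mathcal E\qquad\text{for all }\nu'\in\mathcal F_\varepsilon.
$$

By antisymmetry, $\max_\nu P_N\Psi_{\nu,\nu^*}\le C\mathcal E$. The definition of $\hat\nu^\theta$ now gives

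$$
\frac\kappa8\|\nu^*-\hat\nu^\theta\|^2-C\mathcal E\le\max_\nu P_N\Psi_{\nu,\hat\nu^\theta}\le\max_\nu P_N\Psi_{\nu,\nu^*}\le C\mathcal E.
$$

The triangle inequality proves the first claim.

The statistic is affine in $v$. If (4) holds at $v=0$ and $v=B^2$, it therefore holds at every constant between them. This proves the second claim. ∎

### B.2 Proof of Theorem 1

In the RCT, $\mathbb E[2(2T-1)Y\mid X]=\tau(X)$. Condition on the OS and apply Lemma 9. Writing $\|\cdot\|_{\rm Unc}$ for the $L^2(p^{\rm Unc})$ norm, we get

$$
\|\hat\tau-\tau\|_{\rm Unc}^2\le3\min_{\theta\in\Theta}\|\hat\tau^\theta-\tau\|_{\rm Unc}^2+C\frac{\log|\Theta|+\ell}{n}.
$$

Apply Lemma 11 to the deterministic calibration that minimizes $\mathcal E$. Conclude with $\|f\|^2\le D\|f\|_{\rm Unc}^2$ and $\|f\|_{\rm Unc}^2\le D'\|f\|^2$. ∎

### B.3 Proof of Corollary 2

After changing the signs of $W,\lambda_0,\lambda_1$ if necessary, assume $\operatorname{Cov}(W,T\mid X)\ge0$. The rescaled outcome $Y/\lambda_T$ has residual $W+\xi_T/\lambda_T$. For this outcome, the calibration

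$$
v(x,t)=1+\sigma_t^2/\lambda_t^2,\qquad s=1,\qquad\alpha=0
$$

has $M=0$.

Take a grid of mesh $\varepsilon^2$ for $(\lambda_0,\lambda_1,\sigma_0,\sigma_1)$. It has $O(\varepsilon^{-8})$ points. At each point, rescale the outcomes and the net, run Step 1 with resolution $B\varepsilon$ and the corresponding calibration, and undo the rescaling. Lemma 11 applies with $2B^2$ in place of $B$.

At the grid point nearest to the truth, the rescaled residual differs from $U/\lambda_T$ by at most $C\varepsilon^2|U|$, and $v$ changes by at most $C\varepsilon^2$. Hence $M\le C\varepsilon^2$ there. Select among the resulting CATE estimates as in Appendix B.2. ∎

### B.4 Proof of Theorem 3

We may assume $\ell\le n$. Put $R_0=\varepsilon^2+\rho_\alpha(\zeta)$. By Lemma 11, simultaneously for all $v$,

$$
\|\hat\nu^v-\mu\|^2\le C\{R_0+\rho_\alpha(|v-v^*|)\}. \tag{5}
$$

Assumption 1 gives $v^*\le B^2$, so some grid point has error at most $C(R_0+1/n)$. Apply Lemma 9 to the RCT with $S=(X,T)$ and $Z=Y$. It gives

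$$
-C\frac{\log(n+1)+\ell}{n}\le\tilde v-\hat L(\mu)\le CD'\Big(R_0+\frac1n\Big)+C\frac{\log(n+1)+\ell}{n}.
$$

Bernstein's inequality gives $|\hat L(\mu)-v^*|\le C\sqrt{\ell/n}$. Therefore

$$
|\hat v-v^*|\le C\sqrt{\ell/n}+CD'(R_0+1/n).
$$

Insert this into (5), and use $\rho_\alpha(x+y)\le4\rho_\alpha(x)+2y$ and $1/n\le\rho_\alpha(\sqrt{\ell/n})$. ∎

## Appendix C. Proofs for Section 6

Our estimators do not depend on $\ell$, so their tail bounds integrate to bounds in expectation.

### C.1 A Common Construction

Let $W$ be a uniform sign and $G\sim\mathcal N(0,1)$, independent of each other and of $X$. For functions $h,u,w$ with $|h+u|\le1$ and $1/2\le w\le1$, set

$$
Y(t)=-u(X)(2t-1)+(h+u)(X)\,W+\sqrt{w(X)}\,G.
$$

In the OS, assign $2T-1=W$. Then

$$
\tau=-2u,\qquad e=\tfrac12,\qquad g=0,\qquad a=\frac{h+u}2,\qquad V=(h+u)^2+w.
$$

Since $U^2\le2+2G^2$, the tail condition holds with $B=4$.

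In the OS, $Y\mid X,T\sim\mathcal N(h(X)(2T-1),w(X))$, which does not involve $u$. In the RCT, revealing $W$ can only increase divergences, and it makes the outcome conditionally Gaussian. For two hypotheses $(h,u,w)$ and $(h,u',w')$, the full data laws therefore satisfy

$$
\mathrm{KL}\le C\big\{N\|w-w'\|^2+n\|u-u'\|_{\rm Unc}^2+n\|w-w'\|_{\rm Unc}^2\big\}. \tag{6}
$$

### C.2 Proof of Theorem 4

*Upper bound.* Applying Step 2 directly to a $\sqrt{r_n}$-net of the CATE class gives risk $O(r_n)$ by Lemma 9.

For the other term, use Theorem 1 with $\alpha=0$ and $\varepsilon=N^{-\beta/(4\beta+d)}$, so that $\sqrt{H_\varepsilon/N}\lesssim\varepsilon^2$. Let $\Theta$ combine the $2^K$ sign patterns with a $\delta$-net of the variance class. The risk is at most

$$
C\Big\{\varepsilon^2+\delta+\frac{K+\delta^{-d/\gamma}}n\Big\}.
$$

Take $\delta=n^{-\gamma/(\gamma+d)}$. For $\gamma=\infty$, use a grid of constants with mesh $1/n$.

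*Lower bound.* Use Appendix C.1 with $h=0$ and $u=u_\omega$. In each of the following families, (6) is at most $1/2$ for neighbours, so Assouad's lemma applies.

**(a) Size of the bias.** Take $\omega_j\in\{0,1\}$ and $w=1-u^2$. Then $V=1$ and $a\ge0$. The divergence is at most $CJ^{-d}(NA^4+nA^2)$. Choose

$$
J=\big\lceil\max\{n^{1/(2\beta+d)},N^{1/(4\beta+d)}\}\big\rceil,\qquad A=c_0J^{-\beta}.
$$

The risk is $\gtrsim\min\{r_n,N^{-2\beta/(4\beta+d)}\}$.

**(b) Sign of the bias.** Take $\omega_j\in\{-1,1\}$ and $w=1-u^2$, which does not depend on $\omega$. Let $J$ be the largest power of two not exceeding $\min\{k,n^{1/(2\beta+d)}\}$. Then $a$ keeps its sign on each of the $K$ cubes. The divergence is at most $CnJ^{-d}A^2$. Choose $A=c_0\sqrt{J^d/n}\le c_0J^{-\beta}$. The risk is $\gtrsim\min\{r_n,K/n\}$.

**(c) Variance.** For $\gamma<\infty$, take $\omega_j\in\{0,1\}$ and $w=1$, so that $V=1+u^2$. Put

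$$
\bar\beta=\max\{\beta,\gamma/2\},\qquad J=\lceil n^{1/(2\bar\beta+d)}\rceil,\qquad A=c_0J^{-\bar\beta}.
$$

Then $u\in\mathcal H^\beta$ and $u^2=A^2\sum_j\omega_j\psi_j^2\in\mathcal H^\gamma$. The divergence is at most $CnJ^{-d}A^2$. The risk is $\gtrsim\min\{r_n,n^{-\gamma/(\gamma+d)}\}$.

The largest of these bounds has the claimed order. For $\gamma=\infty$, (a) and (b) suffice, since $K\ge1$. ∎

### C.3 Proof of Theorem 5

For the upper bound, apply Theorem 3 with $D'=2$ and with $\varepsilon^2$ equal to the first minimum in the statement.

*The term in $N$.* Take $h=2\alpha$ and $u=u_\omega$ with $\omega_j\in\{0,1\}$, using only the cubes in $\{x_1\ge1/2\}$. Set $w=1-(h+u)^2$. Then $V=1$, $a\ge\alpha$, and the RCT law is the same under all hypotheses. By (6), neighbours have divergence at most $CNJ^{-d}A^2(\alpha^2+A^2)$. Assouad's lemma with

$$
J=2\big\lceil\max\{N^{1/(4\beta+d)},(\alpha^2N)^{1/(2\beta+d)}\}\big\rceil,\qquad A=c_0J^{-\beta}
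$$

gives the first term.

*The term in $n$.* Put

$$
\delta=c_0/\sqrt n,\qquad \bar u=\min\{\sqrt\delta/2,\ \delta/(8\alpha)\}\ge\delta.
$$

Let $\psi_0:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,1/2]$, and equal to one on $[3/4,1]$. Define

$$
u=\delta+(\bar u-\delta)\psi_0(x_1),\qquad h=\frac{\delta-u^2}{2u},\qquad w=1-h^2.
$$

Then $u\in\mathcal H^\beta$ and $3\alpha\le h\le1/2$. The hypotheses $(h,0,w)$ and $(h,u,w)$ have constant variances $1$ and $1+\delta$, so both belong to $\mathcal Q(\beta,\alpha)$.

Their divergence is at most $Cn\delta^2\le1/2$ by (6). Their CATEs differ by $2\bar u$ on a quarter of the population. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk $\gtrsim\bar u^2\asymp\rho_\alpha(n^{-1/2})$. ∎

### C.4 Proof of Theorem 6

*Lower bound.* Let $U\sim\mathcal N(0,1)$ have density $\varphi$, and let $\mu_t=-u_\omega(2t-1)$. At a point where $u_\omega(x)=u$, treat with probability $\pi_u(U)$, where $\pi_0=1/2$. Let $Q_u$ be the resulting law of $(T,Y)$. Throughout, $|u|\le1/2$. The RCT divergence between neighbours is at most $CnJ^{-d}A^2$, as before. We rebuild families (a) and (b).

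For (a), take $\pi_u(y)=e^{uy}/(2\cosh uy)$ with $u\ge0$. Symmetry gives $e=1/2$, and monotonicity gives $a\ge0$. Direct substitution yields

$$
L:=\log\frac{dQ_u}{dQ_0}(t,y)=\frac{u^2}2-\log\cosh\big(u(y+(2t-1)u)\big).
$$

Since $L\le1/2$ and $|L|\le u^2(1+|y|)^2$, we have

$$
\mathrm{KL}(Q_u\|Q_0)\le\int(e^L-1)^2\,dQ_0\le Cu^4.
$$

The bound from (a) therefore persists.

For (b) and $u\neq0$, define

$$
q(y)=\sum_{j\ge0}(-1)^j\varphi\big(|y|+(2j+1)|u|\big),\qquad f(y)=q(y-u)+q(y+u),\qquad \pi_u(y)=\frac{q(y-u)}{f(y)}.
$$

The terms of the series decrease, so $0<q\le\varphi$. Both $q$ and $f$ are even and depend on $u$ only through $|u|$.

For $|y|\ge|u|$, the series telescope and $f(y)=\varphi(y)$. For $|y|<|u|$, Poisson summation gives

$$
\varphi(y)-f(y)=\sum_{j\in\mathbb Z}(-1)^j\varphi(y+2j|u|)=\frac1{2|u|}\sum_{j\text{ odd}}e^{-\pi^2j^2/(8u^2)}e^{i\pi jy/(2|u|)}.
$$

Hence $\delta_u:=\int|\varphi-f|\le3e^{-1/u^2}<1/3$.

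Again $e=1/2$ by symmetry. For $u>0$,

$$
a=\int y\varphi(y)\pi_u(y)\,dy\ge u\int q-u\delta_u\ge\frac{u(1-3\delta_u)}2>0.
$$

Since $\pi_{-u}=1-\pi_u$, the sign of $a$ is the sign of $u$.

The density of $Q_u$ at $(t,y)$ is $q(y)\cdot(\varphi/f)(y+(2t-1)u)$. Its $L^1$ distance from the function $(t,y)\mapsto q(y)$ is exactly $\delta_u$. Thus $\mathrm{TV}(Q_u,Q_{-u})\le\delta_u$.

Take $J$ as in (b), and take $A^2=c_0^2\min\{J^d/n,1/\log N\}$. For neighbours, the OS laws have total variation distance at most $3Ne^{-1/A^2}\le1/4$. The RCT laws also have distance at most $1/4$. The risk is therefore $\gtrsim\min\{r_n,K/n,1/\log N\}$. Combining this with (a) proves the lower bound.

*Upper bound.* By Theorem 4, it remains to attain $1/\log N$, and we may assume that $N$ is large. Use cubes of side $1/J$, where $J=\lceil N^{1/(2d)}\rceil$. Fix a cube with centre $x_0$, and let $\hat P$ be the OS sample mean within it. Choose $(\hat\nu,\hat v)\in[-1,1]^2\times[1/2,2]$ to minimize

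$$
S(\nu,v)=|\hat P(Y-\nu_T)|+\sup_{|\xi|\le\log N}\big|\hat Pe^{i\xi(Y-\nu_T)}-e^{-v\xi^2/2}\big|.
$$

Estimate $\tau$ on the cube by $\hat\nu_1-\hat\nu_0$, or by zero if the cube is empty.

Within the cube, $Y-\mu_T(x_0)=U+O(J^{-\min\{\beta,1\}})$. Given the covariates, the $U_i$ are i.i.d. Gaussian. By Chernoff bounds, with probability at least $1-C/N$, the cube contains at least $2^{-d-1}\sqrt N$ records, its treated fraction $\hat e$ lies in $[1/5,4/5]$, and

$$
\hat P|U|\le C,\qquad|\hat PU|\le CN^{-1/4}\log N.
$$

Apply Hoeffding's inequality to $\hat Pe^{i\xi U}$ on a frequency grid of mesh $1/N$, and interpolate using the bound on $\hat P|U|$. With probability at least $1-C/N$, we then also have

$$
S(\mu(x_0),v^*)\le C\big(J^{-\min\{\beta,1\}}+N^{-1/4}\big)\log N\le N^{-c_1}
$$

for a constant $c_1>0$. The minimizer satisfies the same bound.

Put $\Delta=\mu(x_0)-\hat\nu$ and $c=\Delta_1-\Delta_0$. The first term of $S$ gives $|\Delta_0+\hat ec|\le2N^{-c_1}$. If $|c|<2\pi/\log N$, then $c^2\le C/\log N$ already. Otherwise, take $\xi=2\pi/c$. Since $e^{i\xi cT}=1$, the second term of $S$ gives

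$$
\big|e^{-\hat v\xi^2/2}-e^{i\xi\Delta_0}e^{-v^*\xi^2/2}\big|\le2N^{-c_1}.
$$

The angle $\xi\Delta_0=-2\pi\hat e+o(1)$ is at distance at least $\pi/3$ from $2\pi\mathbb Z$. The left side is therefore at least $e^{-\xi^2}/2$. It follows that $\xi^2\gtrsim\log N$, so again $c^2\le C/\log N$.

The estimator is bounded, so the exceptional event contributes $O(1/N)$ to the risk. The variation of $\tau$ within a cube is polynomially small in $N$. Averaging over the cubes completes the proof. ∎

### C.5 Proof of Proposition 7

In Appendix C.1, we have $e=1/2$, $m_1=h$, and $m_0=-h$. These functions are the same for all hypotheses in a family. For a mean-based estimator, the term in $N$ can therefore be dropped from (6).

Family (a) with $J=\lceil n^{1/(2\beta+d)}\rceil$ and $A=c_0J^{-\beta}$ gives the bound $r_n$. The first family of Appendix C.3 with $J=2$ and $A=c_02^{-\beta}$ gives a positive constant. ∎
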